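\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\Ugap}{\mathcal{U}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Finite Length and the Exact Merit Rate of the Regularized Newton Method for Convex Multiobjective Optimization in $\R^n$}
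\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study descent methods for finitely many convex objectives on $\R^n$. We prove that every bounded sequence satisfying the usual sufficient decrease and relative error conditions has finite length. Neither a Kurdyka--{\L}ojasiewicz inequality nor Fej\'er monotonicity is needed, and the result appears to be new even for one objective. It follows from a length bound for approximate projections onto nested convex sets, whose constant necessarily depends on $n$. We then determine the exact asymptotic rate of the multiobjective regularized Newton method of Wu, Wang, and Hu for convex objectives with Lipschitz Hessians. Every bounded trajectory has finite length and converges to a weak Pareto point, and its merit values $u_k$ satisfy $\sum_k(u_k/k)^{1/3}<\infty$. Conversely, every positive nonincreasing sequence with this summability property is a lower bound for the merit values of some one-dimensional problem. For estimates that are uniform in the number of objectives, with the dimension and the other problem constants bounded, the exact condition becomes $\sum_k u_k^{1/2}<\infty$.
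\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{model}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)),
\end{equation}
in which every $f_i$ is convex. A point $x$ is \emph{weak Pareto optimal} if no $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. Progress is measured by the merit function of Tanabe, Fukuda, and Yamashita \cite{TFY},
\begin{equation}\label{eq:merit}
\Ugap(x):=\sup_{z\in\R^n}\ \min_{1\le i\le m}\{f_i(x)-f_i(z)\}.
\end{equation}
It is nonnegative, its zeros are the weak Pareto points, and for $m=1$ it is the objective gap.

The classical methods for \eqref{model} decrease all objectives at each iteration. The first-order prototype is the steepest descent method of Fliege and Svaiter \cite{FS}, and the second-order prototype is the Newton method of Fliege, Gra\~na Drummond, and Svaiter \cite{FGS}. Recently Wu, Wang, and Hu \cite{WWH} combined the latter with the square-root regularization of Mishchenko \cite{Mis} and of Doikov and Nesterov \cite{DN}. For Lipschitz Hessians and a compact initial level set, they proved $\Ugap(x^k)=o(1/k^2)$. They also showed by one-dimensional examples that no exponent larger than $2$ is valid for all problems. Accelerated scalar methods are faster \cite{MS,Doi}, but they rely on extrapolation and are not our subject.

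Two questions remain after \cite{WWH}. The first is where the true rate lies, between $o(k^{-2})$ and the excluded rates $k^{-2-\delta}$. The second is whether the iterates converge. We answer both by bounding the length $\sum_k\|x^{k+1}-x^k\|$ of the trajectory.

There are two established ways to obtain such a bound. One assumes an error bound or a Kurdyka--{\L}ojasiewicz (KL) inequality. It applies to any method with sufficient decrease and a relative error estimate; see Luo and Tseng \cite{LT}, Absil, Mahony, and Andrews \cite{AMA}, and Attouch, Bolte, and Svaiter \cite{ABS}. However, a smooth coercive convex function on the plane need not satisfy a KL inequality \cite{BDLM,BP}.

The other way uses convexity alone, but needs the steps to fit the Euclidean metric. Gradient curves and proximal sequences of convex functions are self-contracted, and bounded self-contracted curves in $\R^n$ have finite length. This goes back to Manselli and Pucci \cite{MP} and was proved in general in \cite{DDDL}. It has been applied to gradient and proximal gradient methods with suitable stepsizes \cite{GBR,BD}, and extended to other norms \cite{ST} and to perturbations that are small in terms of the dimension \cite{DDD}. Fej\'er-type arguments give convergence without a length bound. They cover multiobjective steepest descent \cite{GS}, and also variable metrics under a summability condition on their changes \cite{CV}. A multiobjective Newton step does not directly fit these frameworks, because its metric is a combination of Hessians whose weights may jump at every iteration.

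Our starting point is that a descent method for \eqref{model} produces nested convex sets $\{z:F(z)\le F(x^k)\}$. Sufficient decrease says, roughly, that each step is at most a constant times longer than the distance to the next set. We show that this property alone controls the length, however large the constant is. The contributions are as follows.

\begin{itemize}
\item[(i)] We bound the length of any sequence of such approximate projections in $\R^n$ (Theorem~\ref{th:chain}). Consequently, for bounded sequences, the finite-length theorems of \cite{AMA,ABS} hold with convexity in place of analyticity or the KL property, and for any number of objectives (Theorem~\ref{th:descent}). This covers Armijo methods with an angle condition, regularized Taylor methods of every order, the cyclic block proximal gradient method, and proximal gradient methods whose metrics vary freely between fixed bounds (Corollary~\ref{cor:methods}). To our knowledge, Theorem~\ref{th:descent} is new even for $m=1$.

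\item[(ii)] For convex objectives with Lipschitz Hessians, every bounded trajectory of the method of \cite{WWH} has finite length, converges to a weak Pareto point, and satisfies
\[
\sum_{k\ge1}\bigl(\Ugap(x^k)/k\bigr)^{1/3}<\infty
\]
(Theorems~\ref{th:newton-length} and~\ref{th:newton-rate}). The level set need not be compact. The condition is exact: a positive nonincreasing sequence $\{\varepsilon_k\}$ is a lower bound for the merit values of some bounded trajectory if and only if $\sum_k(\varepsilon_k/k)^{1/3}<\infty$ (Theorem~\ref{th:exact}). In particular, $\liminf_k k^2(\log k)^3\,\Ugap(x^k)=0$, and the power $3$ cannot be increased.

\item[(iii)] The number of objectives affects the rate. The sum $\sum_k\Ugap(x^k)^{1/2}$ is bounded in terms of $n$, the Lipschitz constant, the diameter of the initial level set, and the initial stationarity measure. This weaker condition is exact when $m$ is unrestricted (Theorem~\ref{th:many}).
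\end{itemize}

The idea that finite length improves a convex rate by a logarithmic factor is due to Siegel and Wojtowytsch \cite{SW}, who used it for scalar gradient flows.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:length} proves the geometric theorem and its consequences for descent methods. Section~\ref{sec:newton} treats the regularized Newton method, and Section~\ref{sec:sharp} constructs the matching examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $t_+:=\max\{t,0\}$, and $[m]:=\{1,\dots,m\}$. Vector inequalities hold in each component. For $\lambda$ in the unit simplex $\Delta_m$, put $f_\lambda:=\sum_{i:\lambda_i>0}\lambda_if_i$.

Until the end of Section~\ref{sec:length}, the functions $f_i:\R^n\to\R\cup\{+\infty\}$ are only assumed to be proper, closed, and convex. At a point where $F$ is finite, the \emph{stationarity measure} is
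\[
s(x):=\inf\{\|g\|:\ g\in\partial f_\lambda(x),\ \lambda\in\Delta_m\}\in[0,+\infty].
\]
For differentiable objectives, $s(x)=\min_{\lambda\in\Delta_m}\|\sum_i\lambda_i\nabla f_i(x)\|$. For $m=1$, $s(x)=\dist(0,\partial f_1(x))$.

\subsection{Descent sequences and their level sets}
We call $\{x^k\}_{k\ge0}$ a \emph{descent sequence} if $F(x^0)$ is finite and $F(x^{k+1})\le F(x^k)$ for all $k$. Its level sets
\[
\Lev_k:=\{z:F(z)\le F(x^k)\},\qquad \Lev_\infty:=\bigcap_{k\ge0}\Lev_k
\]
are closed, convex, and nested. We write
\[
r_k:=\|x^{k+1}-x^k\|,\qquad \delta_k:=\dist(x^k,\Lev_{k+1}),\qquad s_k:=s(x^k),\qquad u_k:=\Ugap(x^k),
\]
and $R:=\dist(x^0,\Lev_\infty)$. By \eqref{eq:merit}, the sequence $\{u_k\}$ is nonincreasing.

\begin{lemma}\label{lem:basic}
Every descent sequence has the following properties.
\begin{itemize}
\item[\rm(i)] If $s_k<\infty$, then $\min_i\{f_i(x^k)-f_i(x^{k+1})\}\le s_k\delta_k$. If also $\Lev_0$ is bounded, then $u_k\le s_k\diam\Lev_0$.
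\item[\rm(ii)] Every cluster point lies in $\Lev_\infty$. Hence $\|x^k\|\to\infty$ if $\Lev_\infty=\varnothing$.
\item[\rm(iii)] If $x^k\to\bar x$ and $s_k\to0$, then $\bar x$ is weak Pareto optimal.
\end{itemize}
\end{lemma}

\begin{proof}
For $g\in\partial f_\lambda(x^k)$ we have $f_\lambda(x^k)-f_\lambda(z)\le\|g\|\,\|x^k-z\|$. Thus, if $s_k<\infty$,
\begin{equation}\label{eq:slope}
\min_i\{f_i(x^k)-f_i(z)\}\le s_k\|x^k-z\|\qquad\text{for all }z.
\end{equation}
Taking for $z$ the projection of $x^k$ onto $\Lev_{k+1}$ gives the first part of (i). The second part follows because the left side of \eqref{eq:slope} is negative outside $\Lev_0$. Part (ii) holds because $\Lev_k$ is closed and contains all later iterates. For (iii), suppose that $F(z)<F(\bar x)$. By (ii), the left side of \eqref{eq:slope} is at least $\min_i\{f_i(\bar x)-f_i(z)\}>0$, while the right side tends to zero. This is impossible.
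\end{proof}

The condition $\Lev_\infty\ne\varnothing$ is therefore necessary for convergence. It holds if the sequence is bounded, and in particular if $\Lev_0$ is bounded. For $m=1$, it holds whenever a minimizer exists.

\section{Finite Length of Descent Sequences}\label{sec:length}

\subsection{Approximate projections onto nested convex sets}

\begin{definition}
Let $\kappa\ge1$. A \emph{$\kappa$-chain} in $\R^n$ consists of closed convex sets $K_0\supseteq\dots\supseteq K_N$ and points $x_j\in K_j$ such that
\[
\ell_j:=\|x_{j+1}-x_j\|\le\kappa\dist(x_j,K_{j+1}),\qquad 0\le j<N.
\]
Its \emph{length} is $\sum_{j<N}\ell_j$.
\end{definition}

Note that $\dist(x_j,K_{j+1})\le\ell_j$, and that any consecutive part of a $\kappa$-chain is a $\kappa$-chain.

\begin{theorem}\label{th:chain}
For every $n\ge0$ and $\kappa\ge1$ there is a finite constant $\Gamma(n,\kappa)\ge1$ such that every $\kappa$-chain in $\R^n$ satisfies
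\[
\sum_{j<N}\ell_j\le\Gamma(n,\kappa)\dist(x_0,K_N).
\]
\end{theorem}

For $\kappa=1$ the steps are exact projections. The sequence is then self-contracted, and the result follows from \cite{DDDL}. For $\kappa>1$, a step may increase the distance to later points of the chain.

We argue by induction on $n$, for all $\kappa$ at once, starting from $\Gamma(0,\kappa)=1$. For the rest of this subsection, let $n\ge1$, assume the theorem in dimension $n-1$, and put
\[
\alpha:=\frac{1}{32\kappa^2\,\Gamma(n-1,2\kappa)},\qquad \beta:=\Bigl(1+\frac2\alpha\Bigr)^{-n-1}.
\]
The first lemma shows that a chain is trapped if it starts near the middle of a segment contained in all its sets.

\begin{lemma}\label{lem:segment}
Suppose that the last set of a $\kappa$-chain in $\R^n$ contains a segment with midpoint $c$ and half-length $h>0$. If $\|x_0-c\|\le\alpha h$, then the length of the chain is less than $h$.
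\end{lemma}

\begin{proof}
After a translation and a scaling, the segment is $[-e,e]$ with $\|e\|=1$. Suppose that the length is at least $1$. Put $\tau:=1/(8\kappa)$, and let $J$ be the first index with $\sum_{j<J}\ell_j\ge\tau$. For $j<J$ we have $\|x_j\|\le\alpha+\tau\le2\tau$. Since $0\in K_{j+1}$, this gives $\ell_j\le\kappa\|x_j\|\le1/4$. Hence $\|x_j\|\le1/2$ for all $j\le J$.

For $j\le J$, write $x_j=y_j+t_je$ with $y_j\in e^\perp$, and consider the slice
\[
S_j:=\{y\in e^\perp:\ y+t_je\in K_j\}.
\]
It is closed and convex, and it contains $y_j$ and $0$. We claim that
\begin{equation}\label{eq:slice}
(1-2\ell_j)S_{j+1}+t_je\subseteq K_{j+1},\qquad j<J.
\end{equation}
This is clear if $\ell_j=0$. Otherwise put $t':=t_{j+1}+(t_j-t_{j+1})/(2\ell_j)$. Then $|t'|\le1$, so $t'e\in K_{j+1}$. For $y\in S_{j+1}$, convexity gives
\[
(1-2\ell_j)y+t_je=(1-2\ell_j)(y+t_{j+1}e)+2\ell_j\,t'e\in K_{j+1},
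\]
which proves \eqref{eq:slice}.

From \eqref{eq:slice} and $K_{j+1}\subseteq K_j$ we obtain
\[
(1-2\ell_j)S_{j+1}\subseteq S_j,\qquad
\dist\bigl(y_j,(1-2\ell_j)S_{j+1}\bigr)\ge\dist(x_j,K_{j+1})\ge\frac{\ell_j}{\kappa}.
\]
Moreover, $\|(1-2\ell_j)y_{j+1}-y_j\|\le\ell_j+2\ell_j\|y_{j+1}\|\le2\ell_j$. Put $\theta_j:=\prod_{i<j}(1-2\ell_i)$. These three relations show that the points $\theta_jy_j$ and the sets $\theta_jS_j$, for $j\le J$, form a $2\kappa$-chain in $e^\perp$. Its last set contains $0$.

For $j<J$ we have $\theta_j\ge1-2\tau\ge1/2$, so the $j$th step of the new chain has length at least $\ell_j/(2\kappa)$. The induction hypothesis now gives
\[
\frac{\tau}{2\kappa}\le\Gamma(n-1,2\kappa)\|y_0\|\le\Gamma(n-1,2\kappa)\,\alpha=\frac{\tau}{4\kappa},
\]
a contradiction.
\end{proof}

A chain must reach its own later points, so these cannot span a segment that traps it. The next lemma deduces that they lie in a uniformly pointed cone.

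\begin{lemma}\label{lem:cone}
Consider a $\kappa$-chain in $\R^n$, a point $z\in K_N$, and an index $j<N$ with $\ell_j>0$. Let $Y_j:=\{x_{j+1},\dots,x_N,z\}$. There is a unit vector $\xi_j$ such that
\[
\langle\xi_j,y-x_j\rangle\ge\beta\|y-x_j\|\qquad\text{for all }y\in Y_j.
\]
\end{lemma}

\begin{proof}
Translate so that $x_j=0$. Since $Y_j\subseteq K_{j+1}$ and $\ell_j>0$, we have $0\notin Y_j$. Let $\sigma$ be the point of least norm in $\conv\{y/\|y\|:y\in Y_j\}$. Then $\langle\sigma,y\rangle\ge\|\sigma\|^2\|y\|$ on $Y_j$. It therefore suffices to prove $\|\sigma\|\ge\beta$ and to take $\xi_j:=\sigma/\|\sigma\|$.

By Carath\'eodory's theorem, $\sigma=\sum_{i=1}^q\mu_iz_i/\|z_i\|$ with $q\le n+1$, distinct points $z_i\in Y_j$, and positive weights $\mu_i$ of sum one. Order the points so that $\|z_1\|\le\dots\le\|z_q\|$, and put $\sigma_i:=\sum_{l\ge i}\mu_lz_l/\|z_l\|$. We claim that
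\begin{equation}\label{eq:weights}
\|\sigma_i\|\ge\frac\alpha2\,\mu_i,\qquad i\in[q].
\end{equation}
This is clear for $i=q$. Suppose that it fails for some $i<q$, and define
\[
M:=\sum_{l\ge i}\frac{\mu_l}{\|z_l\|},\qquad M':=\sum_{l>i}\frac{\mu_l}{\|z_l\|},\qquad
c:=\frac{\sigma_i}{M},\qquad w:=\frac{\sigma_{i+1}}{M'},\qquad h:=\frac{\mu_i}{2M}.
\]
Then $w\in\conv\{z_{i+1},\dots,z_q\}$, and $c$ lies on the segment $[z_i,w]$. Furthermore,
\[
\|c\|\le\alpha h,\qquad \|z_i\|\ge\frac{\mu_i}{M}=2h,\qquad
\|w\|\ge\frac{\mu_i-\|\sigma_i\|}{M}\ge(2-\alpha)h.
\]
Both ends of $[z_i,w]$ are thus at distance at least $h$ from $c$. So $\conv\{z_i,\dots,z_q\}$ contains a segment with midpoint $c$ and half-length $h$.

Since $i<q$, at least one of $z_i,\dots,z_q$ differs from $z$. Hence there is a first index $N'>j$ with $x_{N'}\in\{z_i,\dots,z_q\}$. Each of these points is either $z$ or some $x_l$ with $l\ge N'$, so $K_{N'}$ contains all of them. By Lemma~\ref{lem:segment}, the part of the chain from $j$ to $N'$ has length less than $h$. But its length is at least $\|x_{N'}\|\ge\|z_i\|\ge2h$. This contradiction proves \eqref{eq:weights}.

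By \eqref{eq:weights}, $\|\sigma_{i+1}\|\le\|\sigma_i\|+\mu_i\le(1+2/\alpha)\|\sigma_i\|$. Therefore
\[
1=\sum_{i=1}^q\mu_i\le\frac2\alpha\sum_{i=1}^q\Bigl(1+\frac2\alpha\Bigr)^{i-1}\|\sigma\|\le\frac{\|\sigma\|}{\beta}.\qedhere
\]
\end{proof}

We can now complete the induction. The length is first compared with the size of the chain by the mean-width argument of \cite{MP,DDDL}. A packing argument then bounds this size.

\begin{proof}[Proof of Theorem~\ref{th:chain}]
If $\ell_j=0$, deleting the pair $(x_j,K_j)$ leaves a $\kappa$-chain with the same length, first point, and last set. We may thus assume that $N\ge1$ and that all $\ell_j$ are positive. Let $z$ be the projection of $x_0$ onto $K_N$, and translate so that $z=0$. Put $D:=\max_j\|x_j\|$ and $A:=4/\beta$.

Let $B$ be the closed ball of radius $2$ about the origin. For $j<N$, let $V_j\subseteq B$ be the closed ball of radius $\beta/2$ about $-\xi_j$. Its volume is $A^{-n}$ times that of $B$. Lemma~\ref{lem:cone} gives
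\begin{equation}\label{eq:normal}
\langle v,x_j-y\rangle\ge\frac\beta2\|x_j-y\|\ge\frac{\beta\ell_j}{2\kappa}
\qquad\text{for all }v\in V_j,\ y\in Y_j.
\end{equation}

Consider the support functions $h_j(v):=\max\{0,\langle v,x_j\rangle,\dots,\langle v,x_N\rangle\}$. On $B$ they satisfy $2D\ge h_0\ge\dots\ge h_N\ge0$. By \eqref{eq:normal}, $h_j-h_{j+1}\ge\beta\ell_j/(2\kappa)$ on $V_j$. Averaging over $B$ and summing over $j$, we get
\begin{equation}\label{eq:width}
\sum_{j<N}\ell_j\le\kappa A^{n+1}D.
\end{equation}

It remains to bound $D$. Let $j<k<N$ and $v\in V_j\cap V_k$. Applying \eqref{eq:normal} at the index $k$ with $y=0$, and at the index $j$ with $y=x_k$, gives
\[
\frac\beta2\|x_k\|\le\langle v,x_k\rangle\le\langle v,x_j\rangle\le2\|x_j\|.
\]
Hence $V_j$ and $V_k$ are disjoint whenever $\|x_k\|>A\|x_j\|$.

Put $j_0:=0$. As long as possible, let $j_{a+1}$ be the first index $k\in(j_a,N)$ with $\|x_k\|>A\|x_{j_a}\|$. Let $j_q$ be the last index so obtained, and set $j_{q+1}:=N$. The balls $V_{j_0},\dots,V_{j_q}$ are pairwise disjoint, so $q+1\le A^n$. Since $0\in K_{j+1}$, every step satisfies $\|x_{j+1}\|\le(1+\kappa)\|x_j\|$. Thus $\|x_k\|\le(1+\kappa)A\|x_{j_a}\|$ for $j_a\le k\le j_{a+1}$, and
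\[
D\le\bigl((1+\kappa)A\bigr)^{A^n}\|x_0\|.
\]
Together with \eqref{eq:width} and $\|x_0\|=\dist(x_0,K_N)$, this proves the theorem.
\end{proof}

\begin{remark}\label{rem:dimension}
The constant obtained above is very large, and at least exponential growth in $n$ is unavoidable. There are exponentially many unit vectors $x_0,\dots,x_N\in\R^n$ with pairwise inner products at most $1/2$. For $K_j:=\conv\{0,x_j,\dots,x_N\}$ we have $\dist(x_j,K_{j+1})\ge1/2$ and $1\le\ell_j\le2$, so $\Gamma(n,4)\ge N$. In particular, the theorem fails in infinite-dimensional Hilbert spaces.
\end{remark}

\subsection{Consequences for descent methods}

In many algorithms, only some steps are approximate projections and the others shrink geometrically. The following criterion covers this situation.

\begin{proposition}\label{prop:criterion}
Let $\{x^k\}$ be a descent sequence with $\Lev_\infty\ne\varnothing$. Suppose that there are $\kappa\ge1$ and numbers $\rho_k\ge0$ such that
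\begin{equation}\label{eq:criterion}
r_k\le\max\{\rho_k,\rho_{k+1}\},\qquad \rho_{k+1}\le\max\{\rho_k/2,\ \kappa\delta_k\}\qquad\text{for all }k\ge0.
\end{equation}
Then $\sum_k\rho_k\le C(R+\rho_0)$, where $C$ depends only on $n$ and $\kappa$.
\end{proposition}

\begin{proof}
Call $k$ \emph{slow} if $\rho_{k+1}>\rho_k/2$. For such an index, $\rho_{k+1}\le\kappa\delta_k$. If there is no slow index, then $\sum_k\rho_k\le2\rho_0$. Otherwise, let $k_1<\dots<k_q$ be the first $q$ slow indices, and put $k_{q+1}:=k_q+1$.

Fix $a\in[q]$. We have $r_{k_a}\le2\rho_{k_a+1}$, and $r_k\le\rho_k\le2^{k_a+1-k}\rho_{k_a+1}$ for $k_a<k<k_{a+1}$. Hence
\[
\delta_{k_a}\le\|x^{k_{a+1}}-x^{k_a}\|\le4\rho_{k_a+1}\le4\kappa\delta_{k_a}\le4\kappa\dist(x^{k_a},\Lev_{k_{a+1}}).
\]
So the points $x^{k_a}$ and the sets $\Lev_{k_a}$ form a $4\kappa$-chain. No index before $k_1$ is slow, and therefore $\|x^{k_1}-x^0\|\le2\rho_0$. Theorem~\ref{th:chain} yields
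\[
\sum_{a=1}^q\rho_{k_a+1}\le\kappa\sum_{a=1}^q\delta_{k_a}\le\kappa\,\Gamma(n,4\kappa)(R+2\rho_0),
\]
a bound independent of $q$.

The sequence $\{\rho_k\}$ splits into runs in which each term is at most half the preceding one. Each run starts with $\rho_0$, or with $\rho_{k+1}$ for a slow $k$. Thus $\sum_k\rho_k\le2\rho_0+2\kappa\,\Gamma(n,4\kappa)(R+2\rho_0)$.
\end{proof}

\begin{theorem}[Finite length under convexity]\label{th:descent}
Let $f_1,\dots,f_m$ be proper closed convex functions on $\R^n$, and let $a,b,p>0$. Let $\{x^k\}$ be a descent sequence satisfying one of the following two conditions.
\begin{itemize}
\item[\rm(A)] For all $k$ and $i$, $\ 0<s_k<\infty$ and $f_i(x^{k+1})\le f_i(x^k)-a\,s_kr_k$.
\item[\rm(B)] For all $k$ and $i$, $\ f_i(x^{k+1})\le f_i(x^k)-a\,r_k^{p+1}$ and $s_{k+1}\le b\,r_k^p$.
\end{itemize}
If $\Lev_\infty=\varnothing$, then $\|x^k\|\to\infty$. Otherwise the sequence has finite length and converges. More precisely,
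\[
\sum_kr_k\le C(n,a)\,R\quad\text{under {\rm(A)}},\qquad
\sum_kr_k\le C(n,a,b,p)\,(R+r_0)\quad\text{under {\rm(B)}}.
\]
In the latter case, $\sum_{k\ge1}s_k^{1/p}<\infty$ and the limit is weak Pareto optimal.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:basic}(ii). Assume that $\Lev_\infty\ne\varnothing$. Under (A), Lemma~\ref{lem:basic}(i) gives $r_k\le\delta_k/a$, and Theorem~\ref{th:chain} applies to every initial part of the sequence.

Under (B), the same lemma gives $a\,r_k^{p+1}\le b\,r_{k-1}^p\delta_k$ for $k\ge1$. If $r_k>r_{k-1}/2$, it follows that $r_k\le2^p(b/a)\delta_k$. Hence \eqref{eq:criterion} holds with $\rho_0:=2r_0$, $\rho_{k+1}:=r_k$, and $\kappa:=\max\{1,2^pb/a\}$. Proposition~\ref{prop:criterion} bounds the length. Finally, $s_{k+1}^{1/p}\le b^{1/p}r_k$ is summable, and Lemma~\ref{lem:basic}(iii) applies.
\end{proof}

For $m=1$, condition (A) is the primary descent condition of \cite{AMA}. For $m=p=1$, condition (B) consists of the sufficient decrease and relative error hypotheses of \cite{ABS}. We list some methods that satisfy these conditions; the verifications are standard.

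\begin{corollary}\label{cor:methods}
For convex objectives on $\R^n$, each of the following methods generates a sequence of finite length whenever $F(x^0)$ is finite and $\Lev_\infty\ne\varnothing$. In cases {\rm(ii)--(iv)}, the limit is weak Pareto optimal.
\begin{itemize}
\item[\rm(i)] \emph{Armijo methods.} The $f_i$ are differentiable, $s_k>0$, and $x^{k+1}=x^k+t_kd^k$ with $t_k>0$. For fixed $c_1,c_2>0$ and all $i$,
\[
\varphi_k:=\max_l\langle\nabla f_l(x^k),d^k\rangle\le-c_1s_k\|d^k\|,\qquad
f_i(x^{k+1})\le f_i(x^k)+c_2t_k\varphi_k.
\]
\item[\rm(ii)] \emph{Regularized Taylor methods of order $p\ge1$.} The $p$th derivatives of the $f_i$ are $L$-Lipschitz and $M>L$. The step $x^{k+1}-x^k$ minimizes $\max_iT_i(d)+M\|d\|^{p+1}/(p+1)!$, where $T_i$ is the Taylor polynomial of degree $p$ of $d\mapsto f_i(x^k+d)-f_i(x^k)$.
\item[\rm(iii)] \emph{Variable-metric proximal gradient methods.} Here $m=1$ and $f_1=h+g$, where $h$ is convex with $L$-Lipschitz gradient, $L>0$, and $g$ is proper, closed, and convex. The step minimizes $\langle\nabla h(x^k),d\rangle+\frac12d^\top B_kd+g(x^k+d)$, where the symmetric matrices $B_k$ are arbitrary subject to $LI\preceq B_k\preceq MI$.
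\item[\rm(iv)] \emph{The cyclic block proximal gradient method.} The objective is as in {\rm(iii)}, with $g$ separable over $q$ blocks of coordinates. One iteration is a cycle of block proximal gradient steps with stepsize $1/L$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Condition (A) holds with $a=c_1c_2$.

(ii) Comparison with $d=0$ and Taylor's theorem give the decrease in (B) with $a=(M-L)/(p+1)!$. The optimality condition provides $\lambda\in\Delta_m$ with $\|\sum_i\lambda_i\nabla T_i(x^{k+1}-x^k)\|=Mr_k^p/p!$. Hence $s_{k+1}\le(M+L)r_k^p/p!$.

(iii) With $d:=x^{k+1}-x^k$, we have $-\nabla h(x^k)-B_kd\in\partial g(x^{k+1})$. So $f_1$ decreases by at least $d^\top B_kd-Lr_k^2/2\ge Lr_k^2/2$, and $s_{k+1}\le(L+M)r_k$. This is (B) with $p=1$.

(iv) Apply the computation in (iii) to each block. A cycle decreases $f_1$ by at least $Lr_k^2/2$. Every intermediate point of the cycle is within $r_k$ of $x^{k+1}$, and so $s_{k+1}\le L(\sqrt q+1)r_k$.
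\end{proof}

The usual finite-length analysis of method (iv) assumes the KL property \cite{BST}. The decrease conditions in Theorem~\ref{th:descent} cannot be replaced by mere monotonicity. Bolte and Pauwels \cite{BP} showed that exact block minimization, and gradient descent with exact line search, may fail to converge on smooth coercive convex functions in the plane.

\section{Multiobjective Regularized Newton Method}\label{sec:newton}

We now consider the method of \cite{WWH}, stated as Algorithm~\ref{alg}.

\begin{assumption}\label{as:smooth}
Each $f_i:\R^n\to\R$ is convex and of class $C^2$, and $\nabla^2f_i$ is $H$-Lipschitz for a given $H>0$.
\end{assumption}

\begin{algorithm}[H]
\caption{Regularized Newton method \cite{WWH}}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and the constant $H$.
\For{$k=0,1,2,\dots$}
\State If $s_k=0$, stop. Otherwise put $\eta_k:=2\sqrt{Hs_k}$.
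\State $\displaystyle d^k:=\argmin_{d\in\R^n}\Bigl\{\max_{i\in[m]}\Bigl[\langle\nabla f_i(x^k),d\rangle+\tfrac12d^\top\nabla^2f_i(x^k)d\Bigr]+\tfrac{\eta_k}2\|d\|^2\Bigr\}$.
\State $x^{k+1}:=x^k+d^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm stops, we continue the sequence by repeating its last point. Put $\rho_k:=\sqrt{s_k/H}$. The one-step estimates of \cite[Lemmas 3.4 and 3.5]{WWH} then read
\begin{equation}\label{eq:onestep}
r_k\le\rho_k,\qquad \rho_{k+1}^2\le\tfrac52\rho_kr_k,\qquad
f_i(x^{k+1})\le f_i(x^k)-\tfrac56H\rho_kr_k^2\quad(i\in[m]).
\end{equation}
They do not require a compact level set; see Lemma~\ref{lem:onestep}. In particular, $\{x^k\}$ is a descent sequence.

\begin{theorem}[Finite length]\label{th:newton-length}
Let Assumption~\ref{as:smooth} hold, and let $\{x^k\}$ be generated by Algorithm~\ref{alg}. The sequence is bounded if and only if $\Lev_\infty\ne\varnothing$. In that case it converges to a weak Pareto point, and
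\begin{equation}\label{eq:newton-length}
\sum_{k\ge0}r_k\le\sum_{k\ge0}\sqrt{s_k/H}\le C_n\bigl(R+\sqrt{s_0/H}\bigr),
\end{equation}
where $C_n$ depends only on $n$. If $\diam\Lev_0\le D_0<\infty$, then also
\begin{equation}\label{eq:sqrt}
\sum_{k\ge0}\sqrt{u_k}\le C_n\sqrt{D_0}\,\bigl(\sqrt H\,D_0+\sqrt{s_0}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), it suffices to treat the case $\Lev_\infty\ne\varnothing$. We verify \eqref{eq:criterion}. This is trivial if $\rho_k=0$, so let $\rho_k>0$. Lemma~\ref{lem:basic}(i) and \eqref{eq:onestep} give $\frac56H\rho_kr_k^2\le H\rho_k^2\delta_k$. Therefore
\[
\rho_{k+1}^4\le\tfrac{25}4\rho_k^2r_k^2\le\tfrac{15}2\rho_k^3\delta_k.
\]
If $\rho_{k+1}>\rho_k/2$, this yields $\rho_{k+1}\le60\,\delta_k$. Since $r_k\le\rho_k$, condition \eqref{eq:criterion} holds with $\kappa=60$, and Proposition~\ref{prop:criterion} proves \eqref{eq:newton-length}.

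The limit is weak Pareto optimal by Lemma~\ref{lem:basic}(iii). Finally, \eqref{eq:sqrt} follows from $u_k\le D_0s_k$ and $R\le D_0$.
\end{proof}

Estimate \eqref{eq:sqrt} does not involve $m$, and it already implies $u_k=o(1/k^2)$. On a fixed problem it can be improved. The obstacle is that the multipliers need not converge, so we cannot follow one scalarization along the whole trajectory. We handle this by sorting the iterations into finitely many classes. The next lemma is a quantitative form of the localization argument in \cite[Lemma 3.7]{WWH}.

\begin{lemma}\label{lem:classes}
Let the $f_i$ be convex and of class $C^1$ on $\R^n$. Let $\{x^k\}$ be a descent sequence with $x^k\to\bar x$ and $s_k\to0$. For $S\subseteq[m]$, put $E_S(x):=\sum_{i\in S}(f_i(x)-f_i(\bar x))$. There are $\gamma>0$ and sets $S_k\subseteq[m]$ such that, for all large $k$,
\begin{equation}\label{eq:classes}
u_k\le E_{S_k}(x^k),\qquad
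E_{S_k}(x^k)-E_{S_k}(y)\le\frac{s_k}{\gamma}\|x^k-y\|\quad\text{for all }y\in\Lev_k.
\end{equation}
\end{lemma}

\begin{proof}
For nonempty $S\subseteq[m]$, let $\omega_S:=\dist(0,\conv\{\nabla f_i(\bar x):i\in S\})$. Choose $\omega>0$ not exceeding any positive $\omega_S$. Then choose $\gamma\in(0,1/(2m)]$ with $m\gamma\max_i\|\nabla f_i(\bar x)\|\le\omega/4$.

Let $\lambda^k\in\Delta_m$ attain $s_k$, and set $S_k:=\{i:\lambda_i^k\ge\gamma\}$. The indices in $S_k$ carry total weight at least $1/2$. For large $k$,
\[
\Bigl\|\sum_{i\in S_k}\lambda_i^k\nabla f_i(\bar x)\Bigr\|
\le s_k+\max_i\|\nabla f_i(x^k)-\nabla f_i(\bar x)\|+\frac\omega4<\frac\omega2.
\]
Hence $\omega_{S_k}<\omega$, which forces $\omega_{S_k}=0$. So $\bar x$ minimizes a convex combination of the objectives indexed by $S_k$. For every $z$ there is therefore an $i\in S_k$ with $f_i(z)\ge f_i(\bar x)$. Since $F(\bar x)\le F(x^k)$, we get $f_i(x^k)-f_i(z)\le E_{S_k}(x^k)$. This proves the first inequality.

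For $y\in\Lev_k$, all the differences $f_i(x^k)-f_i(y)$ are nonnegative. Convexity then gives
\[
\gamma\bigl(E_{S_k}(x^k)-E_{S_k}(y)\bigr)\le f_{\lambda^k}(x^k)-f_{\lambda^k}(y)\le s_k\|x^k-y\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rate}
Let the $f_i$ be convex and of class $C^1$ on $\R^n$, and let $p>0$. If a descent sequence satisfies $\sum_kr_k<\infty$ and $\sum_ks_k^{1/p}<\infty$, then
\[
\sum_{k\ge1}(u_k/k)^{1/(p+1)}<\infty.
\]
\end{proposition}

\begin{proof}
The sequence converges to a weak Pareto point $\bar x$. Hence $u_k\le\max_i\{f_i(x^k)-f_i(\bar x)\}<\infty$ for every $k$, and only the tail of the series matters.

Let $k_j$ minimize $s_k$ over $2^j\le k<2^{j+1}$, and put $b_j:=2^js_{k_j}^{1/p}$. Then $\sum_jb_j\le\sum_ks_k^{1/p}<\infty$. From now on, $j$ is so large that \eqref{eq:classes} holds for all $k\ge2^j$.

Let $j'$ be the first index after $j$ with $S_{k_{j'}}=S_{k_j}$, and put $c_j:=\|x^{k_j}-x^{k_{j'}}\|$. If there is no such index, put $c_j:=\|x^{k_j}-\bar x\|$. For each fixed $S$, the numbers $c_j$ with $S_{k_j}=S$ are the chord lengths of non-overlapping parts of the trajectory. Therefore
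\[
\sum_jc_j\le2^m\sum_kr_k<\infty.
\]

Fix $j$ and let $S:=S_{k_j}$. Sum the second inequality of \eqref{eq:classes} along the indices $j,j',(j')',\dots$, taking $y=\bar x$ at the last one if there is a last one. Since $E_S(x^k)\to E_S(\bar x)=0$, we obtain
\[
u_{k_j}\le E_S(x^{k_j})\le\frac1\gamma\sum_{l\ge j}s_{k_l}c_l=\frac1\gamma\sum_{l\ge j}2^{-pl}\,b_l^p\,c_l.
\]
Put $\nu:=1/(p+1)$. The function $t\mapsto t^\nu$ is subadditive, and $(b_l^pc_l)^\nu\le b_l+c_l$. Thus
\[
(2^{pj}u_{k_j})^\nu\le\gamma^{-\nu}\sum_{l\ge j}2^{-p\nu(l-j)}(b_l+c_l),
\]
and the right side is summable in $j$. Finally, because $\{u_k\}$ is nonincreasing,
\[
\sum_{2^{j+1}\le k<2^{j+2}}(u_k/k)^\nu\le2^{(j+1)(1-\nu)}u_{k_j}^\nu\le2\,(2^{pj}u_{k_j})^\nu.
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}[Merit rate]\label{th:newton-rate}
Under Assumption~\ref{as:smooth}, every bounded sequence generated by Algorithm~\ref{alg} satisfies
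\begin{equation}\label{eq:cube}
\sum_{k\ge1}\Bigl(\frac{\Ugap(x^k)}{k}\Bigr)^{1/3}<\infty.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:newton-length}, Proposition~\ref{prop:rate} applies with $p=2$.
\end{proof}

\begin{remark}\label{rem:rate}
(i) The terms of \eqref{eq:cube} with indices in $(k/2,k]$ sum to at least $\frac12(k^2u_k)^{1/3}$. Hence \eqref{eq:cube} contains the estimate $u_k=o(1/k^2)$ of \cite{WWH}, under a weaker hypothesis.

(ii) For $m=1$, \eqref{eq:classes} holds for all $k$ with $\gamma=1$ and $S_k=\{1\}$. The proof then bounds the sum \eqref{eq:cube} in terms of $n$, $H$, and upper bounds for $R$ and $s_0$. For $m\ge2$, our bound depends on the trajectory.

(iii) Theorem~\ref{th:descent} and Proposition~\ref{prop:rate} also give $\sum_k(u_k/k)^{1/(p+1)}<\infty$ for bounded trajectories of the order-$p$ method in Corollary~\ref{cor:methods}(ii). In particular, \eqref{eq:cube} holds for this multiobjective form of cubic regularization \cite{NP}.
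\end{remark}

\section{Sharpness of the Summability Conditions}\label{sec:sharp}

We now show that neither \eqref{eq:cube} nor the summability in \eqref{eq:sqrt} can be strengthened. As in \cite[Section 4]{WWH}, the examples are one-dimensional. In place of a power function, we use slopes adapted to a prescribed sequence.

Given a positive summable sequence $\{e_j\}_{j\ge0}$, define
\begin{equation}\label{eq:grid}
\ell_j:=\sum_{i\ge0}2^{-|i-j|}e_i,\qquad b_j:=\sum_{i\ge j}\ell_i,\qquad a_j:=\bigl(2^{-j-3}\ell_j\bigr)^2.
\end{equation}
Then $\sum_j\ell_j\le3\sum_je_j$, so $b_j\downarrow0$. Moreover,
\begin{equation}\label{eq:regular}
\ell_j\ge e_j,\qquad \tfrac12\ell_j\le\ell_{j+1}\le2\ell_j,\qquad \tfrac1{16}a_j\le a_{j+1}\le a_j.
\end{equation}
In both examples, the stationarity measure is at most $a_j$ on $(b_{j+1},b_j]$. Lemma~\ref{lem:crossing} shows that the iterates then cross these intervals slowly.

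Multiplying $F$ and $H$ by the same positive number leaves the iterates unchanged and multiplies $\Ugap$ by that number. It therefore suffices to carry out the constructions for $H=1$.

\subsection{The exact rate on a fixed problem}

\begin{theorem}\label{th:exact}
Fix $n,m\ge1$ and $H>0$, and let $\{\varepsilon_k\}_{k\ge1}$ be positive and nonincreasing. For problems with $n$ variables and $m$ objectives that satisfy Assumption~\ref{as:smooth}, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\sum_{k\ge1}(\varepsilon_k/k)^{1/3}<\infty$.
\item[\rm(ii)] For some problem and some $x^0$ with $\Lev_0$ compact, Algorithm~\ref{alg} satisfies $\Ugap(x^k)\ge\varepsilon_k$ for all $k\ge1$.
\item[\rm(iii)] For some problem, Algorithm~\ref{alg} has a bounded trajectory with $\liminf_k\Ugap(x^k)/\varepsilon_k>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{th:newton-rate}. Assume (i), with $H=1$, and first let $n=1$. By Cauchy's condensation test, the numbers
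\[
e_j:=16\,(4^j\varepsilon_{2^j})^{1/3}
\]
are summable. With the notation \eqref{eq:grid}, let $\psi$ be the even function with $\psi(0)=0$, with $\psi'=a_0$ on $[b_0,\infty)$, and with
\[
\psi'(b_{j+1}+t\ell_j)=a_{j+1}+(a_j-a_{j+1})(3t^2-2t^3),\qquad t\in[0,1],\ j\ge0.
\]
On $[b_{j+1},b_j]$, the function $\psi''$ is nonnegative, vanishes at both ends, and is Lipschitz with constant $6a_j/\ell_j^2\le1$. Both $\psi'$ and $\psi''$ tend to zero at the origin. Hence $\psi$ is convex, coercive, and of class $C^2$, and $\psi''$ is $1$-Lipschitz.

Take $f_i(x):=\psi(x)+(i-1)x$ for $i\in[m]$, and $x^0:=b_0$. The set $\Lev_0$ is compact because $f_1=\psi$. On $(b_{j+1},b_j]$ we have $0<s(x)=\psi'(x)\le a_j$. Since $f_1$ decreases along the trajectory, a step from this interval goes to the left. By \eqref{eq:onestep}, its length is at most $\sqrt{a_j}$.

Let $2^j\le k\le2^{j+1}$. Lemma~\ref{lem:crossing} gives $x^k\ge b_{j+1}+\ell_j/2$. Choosing $z=0$ in \eqref{eq:merit} and using \eqref{eq:regular}, we obtain
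\[
\Ugap(x^k)\ge\psi(x^k)\ge\frac{a_{j+1}\ell_j}{2}\ge\frac{a_j\ell_j}{32}=\frac{\ell_j^3}{2^{11}4^j}\ge\varepsilon_{2^j}\ge\varepsilon_k.
\]

For $n>1$, add $x_2^2+\dots+x_n^2$ to each objective and start at $(b_0,0,\dots,0)$. The additional coordinates remain zero, and the argument is unchanged.
\end{proof}

\begin{corollary}\label{cor:log}
The following statements hold for Algorithm~\ref{alg} under Assumption~\ref{as:smooth}.
\begin{itemize}
\item[\rm(i)] Every bounded trajectory satisfies $\liminf_kk^2(\log k)^3u_k=0$.
\item[\rm(ii)] For each $q>3$, some bounded trajectory satisfies $u_k\ge k^{-2}(\log(k+1))^{-q}$ for all $k\ge1$.
\item[\rm(iii)] For each sequence $w_k\to\infty$, some bounded trajectory satisfies $\limsup_kw_kk^2u_k=\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{th:exact}, because $\sum_{k\ge2}k^{-1}(\log k)^{-q/3}$ converges exactly when $q>3$.

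For (iii), choose $1\le k_1<k_2<\cdots$ with $w_{k_a}\ge a8^a$, and put $\varepsilon_k:=\sum_{a:\,k_a\ge k}8^{-a}k_a^{-2}$. This sequence is positive and nonincreasing, and
\[
\sum_k(\varepsilon_k/k)^{1/3}\le\sum_a2^{-a}k_a^{-2/3}\sum_{k\le k_a}k^{-1/3}\le\frac32\sum_a2^{-a}<\infty.
\]
The trajectory given by Theorem~\ref{th:exact} satisfies $w_{k_a}k_a^2u_{k_a}\ge a$.
\end{proof}

Thus the lower limit in (i) cannot be replaced by a limit. No explicit factor can be gained over $o(1/k^2)$ at every iteration, which is why the exact rate takes the form of a summability condition.

\subsection{A growing number of objectives}

\begin{theorem}\label{th:many}
Fix $n\ge1$ and $H>0$, and let $\{\varepsilon_k\}_{k\ge1}$ be positive and nonincreasing. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\sum_{k\ge1}\sqrt{\varepsilon_k}<\infty$.
\item[\rm(ii)] For every $m\ge1$ there are a problem on $\R^n$ with $m$ objectives satisfying Assumption~\ref{as:smooth} and a point $x^0$, with $\diam\Lev_0$ and $s_0$ bounded independently of $m$, for which Algorithm~\ref{alg} satisfies $\Ugap(x^k)\ge\varepsilon_k$ for $1\le k\le2^m$.
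\end{itemize}
\end{theorem}

\begin{proof}
If (ii) holds, then \eqref{eq:sqrt} bounds all partial sums of $\sum_k\sqrt{\varepsilon_k}$. Assume (i). As before, it suffices to treat $H=n=1$. By condensation, $\sum_j2^j\sqrt{\varepsilon_{2^j}}<\infty$, and in particular $\varepsilon_{2^j}=\OO(4^{-j})$. So the numbers
\[
e_j:=2^{j+3}\sqrt{\varepsilon_{2^j}}+4\,\varepsilon_{2^j}^{1/3}
\]
are summable. With the notation \eqref{eq:grid}, we have $a_j\ge\varepsilon_{2^j}$ and $\ell_j^3/48\ge\varepsilon_{2^j}$.

Number the objectives from $0$ to $m-1$, and take
\[
f_i(x):=a_ix+\tfrac16(x-b_i)_+^3+\tfrac16(-1-x)_+^3,\qquad x^0:=b_0.
\]
These functions are convex and have $1$-Lipschitz second derivatives. The function $f_0$ is coercive and independent of $m$, and $s_0\le a_0$. Hence $\diam\Lev_0$ and $s_0$ are bounded independently of $m$.

All objectives have positive derivatives on $(0,\infty)$. For $j\le m-1$ and $x\in(b_{j+1},b_j]$, we have $0<s(x)\le f_j'(x)=a_j$. By \eqref{eq:onestep}, a step from this interval goes to the left and has length at most $\sqrt{a_j}$.

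Let $j\le m-1$ and $2^j\le k\le2^{j+1}$. Lemma~\ref{lem:crossing} gives $x^k\ge b_{j+1}+\ell_j/2$. Therefore
\[
f_i(x^k)-f_i(-1)\ge
\begin{cases}
a_i\ge a_j, & i\le j,\\[0.2em]
\frac16(x^k-b_{j+1})^3\ge\ell_j^3/48, & i>j.
\end{cases}
\]
Choosing $z=-1$ in \eqref{eq:merit} gives $\Ugap(x^k)\ge\varepsilon_{2^j}\ge\varepsilon_k$.
\end{proof}

For example, let $\varepsilon_k=k^{-2}(\log(k+1))^{-q}$ with $2<q\le3$. By Theorem~\ref{th:many}, this lower bound can persist for $N$ iterations, with $\OO(\log N)$ objectives and all other problem constants bounded. By Remark~\ref{rem:rate}(ii), this is impossible for large $N$ with a single objective.

\section{Conclusion}

In finite dimension, convexity can replace the KL inequality in the standard finite-length theory of descent methods. The reason is geometric: approximate projections onto nested convex sets with a common point have bounded total length. For the multiobjective regularized Newton method on convex objectives with Lipschitz Hessians, this proves that every bounded trajectory converges. It also identifies $\sum_k(u_k/k)^{1/3}<\infty$ as the exact merit rate on a fixed problem, and $\sum_k\sqrt{u_k}<\infty$ as the exact rate that is uniform in the number of objectives.

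Our constants depend on $n$ and are far too large for numerical use. The results describe asymptotic behavior and do not improve the dimension-free $\OO(1/k^2)$ bound. The true growth of $\Gamma(n,\kappa)$, beyond the exponential lower bound in Remark~\ref{rem:dimension}, and the best constant $C_n$ in \eqref{eq:newton-length} remain open.

\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp. 531--547.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods}, Math. Program., 137 (2013), pp. 91--129.

\bibitem{BD} A. B\"ohm and A. Daniilidis, \emph{Ubiquitous algorithms in convex optimization generate self-contracted sequences}, J. Convex Anal., 29 (2022).

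\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, \emph{Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), pp. 3319--3363.

\bibitem{BP} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, Math. Program., 195 (2022), pp. 553--603.

\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp. 459--494.

\bibitem{CV} P. L. Combettes and B. C. V\~u, \emph{Variable metric quasi-Fej\'er monotonicity}, Nonlinear Anal., 78 (2013), pp. 17--31.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, \emph{Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal., 25 (2015), pp. 1211--1239.

\bibitem{DDD} A. Daniilidis, R. Deville, and E. Durand-Cartagena, \emph{Metric and geometric relaxations of self-contracted curves}, J. Optim. Theory Appl., 182 (2019), pp. 81--109.

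\bibitem{Doi} N. Doikov, \emph{Primal acceleration of Newton's method}, arXiv:2608.21359, 2026.

\bibitem{DN} N. Doikov and Yu. Nesterov, \emph{Gradient regularization of Newton method with Bregman distances}, Math. Program., 204 (2024), pp. 1--25.

\bibitem{FGS} J. Fliege, L. M. Gra\~na Drummond, and B. F. Svaiter, \emph{Newton's method for multiobjective optimization}, SIAM J. Optim., 20 (2009), pp. 602--626.

\bibitem{FS} J. Fliege and B. F. Svaiter, \emph{Steepest descent methods for multicriteria optimization}, Math. Methods Oper. Res., 51 (2000), pp. 479--494.

\bibitem{GS} L. M. Gra\~na Drummond and B. F. Svaiter, \emph{A steepest descent method for vector optimization}, J. Comput. Appl. Math., 175 (2005), pp. 395--414.

\bibitem{GBR} C. Gupta, S. Balakrishnan, and A. Ramdas, \emph{Path length bounds for gradient descent and flow}, J. Mach. Learn. Res., 22 (2021).

\bibitem{LT} Z.-Q. Luo and P. Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: a general approach}, Ann. Oper. Res., 46 (1993), pp. 157--178.

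\bibitem{MP} P. Manselli and C. Pucci, \emph{Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata, 38 (1991), pp. 211--227.

\bibitem{Mis} K. Mishchenko, \emph{Regularized Newton method with global $\OO(1/k^2)$ convergence}, SIAM J. Optim., 33 (2023), pp. 1440--1462.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter, \emph{An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods}, SIAM J. Optim., 23 (2013), pp. 1092--1125.

\bibitem{NP} Yu. Nesterov and B. T. Polyak, \emph{Cubic regularization of Newton method and its global performance}, Math. Program., 108 (2006), pp. 177--205.

\bibitem{SW} J. W. Siegel and S. Wojtowytsch, \emph{A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces}, arXiv:2310.17610, 2023.

\bibitem{ST} E. Stepanov and Y. Teplitskaya, \emph{Self-contracted curves have finite length}, J. Lond. Math. Soc., 96 (2017), pp. 455--481.

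\bibitem{TFY} H. Tanabe, E. H. Fukuda, and N. Yamashita, \emph{New merit functions for multiobjective optimization and their properties}, Optimization, 73 (2024).

\bibitem{WWH} Y. Wu, Y. Wang, and Y. Hu, \emph{Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization}, arXiv:2606.30250, 2026.

\end{thebibliography}

\appendix
\section{Auxiliary lemmas}

The first lemma is due to Wu, Wang, and Hu \cite{WWH}. We give the short argument to show that no assumption on the level set is involved.

\begin{lemma}\label{lem:onestep}
Under Assumption~\ref{as:smooth}, the iterates of Algorithm~\ref{alg} satisfy \eqref{eq:onestep}.
\end{lemma}

\begin{proof}
We may assume that $s_k>0$. Note that $s_k=H\rho_k^2$ and $\eta_k=2H\rho_k$. Let $q_i$ denote the quadratic model of the $i$th objective in the subproblem. Since the Hessians are positive semidefinite,
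\[
\max_iq_i(d^k)\ge\max_i\langle\nabla f_i(x^k),d^k\rangle\ge-s_kr_k.
\]
Comparison with $d=0$ gives $\max_iq_i(d^k)\le-H\rho_kr_k^2$. These two bounds imply $r_k\le\rho_k$. By Taylor's theorem,
\[
f_i(x^{k+1})-f_i(x^k)\le q_i(d^k)+\tfrac H6r_k^3\le-\tfrac56H\rho_kr_k^2.
\]
The optimality condition of the subproblem provides $\lambda\in\Delta_m$ with $\nabla f_\lambda(x^k)+\nabla^2f_\lambda(x^k)d^k=-\eta_kd^k$. Therefore
\[
H\rho_{k+1}^2\le\|\nabla f_\lambda(x^{k+1})\|\le\eta_kr_k+\tfrac H2r_k^2\le\tfrac52H\rho_kr_k.\qedhere
\]
\end{proof}

The second lemma is used in both constructions of Section~\ref{sec:sharp}.

\begin{lemma}\label{lem:crossing}
Use the notation \eqref{eq:grid} and fix $j\ge0$. Let $\{x^k\}$ be a real sequence with $x^0=b_0$. Suppose that $0\le x^k-x^{k+1}\le\sqrt{a_i}$ whenever $x^k\in(b_{i+1},b_i]$ with $i\le j$. Then
\[
x^k\ge b_{j+1}+\tfrac12\ell_j\qquad\text{for all }k\le2^{j+1}.
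\]
\end{lemma}

\begin{proof}
By \eqref{eq:grid} and \eqref{eq:regular}, $\sqrt{a_i}\le\ell_i/8\le\ell_{i+1}/4$. A step from $(b_{i+1},b_i]$ with $i<j$ therefore ends above $b_{i+1}-\ell_{i+1}/4\ge b_j-\ell_j/4$. A step from $(b_{j+1},b_j]$ has length at most $2^{-j-3}\ell_j$. Induction on $k$ now gives
\[
b_0\ge x^k\ge b_j-\tfrac14\ell_j-k\,2^{-j-3}\ell_j\qquad\text{for }k\le2^{j+1}.
\]
The right side is at least $b_j-\ell_j/2=b_{j+1}+\ell_j/2$.
\end{proof}

\end{document}
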